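\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ABAf}{\mathrm{ABA}^{\mathtt f}}
\newcommand{\ABAd}{\mathrm{ABA}^{\mathtt d}}
\newcommand{\ABAr}{\mathrm{ABA}^{\mathtt r}}
\newcommand{\ABF}{\mathtt{ABF}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\Val}{\mathbb V}
\newcommand{\sem}{\mathsf{sem}}
\newcommand{\omin}{\overline{\min}}

\title{Eliminating Priorities from Assumption-Based Argumentation:\\ A Corrected Translation with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

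\begin{document}
\maketitle

\begin{abstract}
Heyninck, Pardo and Stra{\ss}er state that assumption-based argumentation with preference-based defeats can be translated, rule by rule, into assumption-based argumentation without priorities. We show that their general translation is incorrect as printed, and we prove their theorem for a corrected translation by one lemma on deductions. The proof covers non-flat frameworks, arbitrary preorders, all of their semantics and all three of their liftings, two of which they left open. A variant of the translation takes polynomial time on finite frameworks. Reverse defeats can also be eliminated, if conjunctions of assumptions are added and naive sets are understood as maximal among the closed conflict-free sets.
\end{abstract}

\section{Introduction}

This paper gives a short proof that priorities can be compiled out of assumption-based argumentation (ABA) \cite{BDKT}. Heyninck, Pardo and Stra{\ss}er \cite{HPS} compare three systems. In $\ABAf$ every attack succeeds. In $\ABAd$ an attack fails if it rests on assumptions that are less preferred than its target. In $\ABAr$, which generalizes $\mathrm{ABA}^+$ \cite{CT}, such an attack is turned around. Their central result \cite[Thm.~4]{HPS} says that a rule-by-rule translation from $\ABAd$ into $\ABAf$ preserves naive, grounded, preferred and stable sets. It is stated for arbitrary frameworks and for one of three ways of lifting priorities to sets, and its proof is omitted.

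The translation printed there does not have this property, so the statement cannot be proved literally. We prove the same equivalence, with no added hypothesis on the framework, for a corrected rule-by-rule translation (Theorem~\ref{thm:main}). Two choices make the proof short. First, a sentence is labelled by the \emph{set} of values used to deduce it, where \cite{HPS} propagates a minimal value. Labels then combine by union, and no property of the order or the lifting is needed. Second, the labelled rules are placed \emph{beside} the original rules and serve only to produce contraries. Assumptions and closed sets are then unchanged, and no semantics needs an argument of its own.

\textbf{Outline of the paper:} Section~\ref{sec:aba} fixes the definitions. Section~\ref{sec:cons} treats consistency and gives two counterexamples to the translation of \cite{HPS}. Section~\ref{sec:d2f} contains the main proof, which depends only on Section~\ref{sec:aba}, and then the polynomial variant. Section~\ref{sec:r2f} extends the construction to reverse defeats. Since $\ABAf$ is the special case of both other systems in which all values are equal, the two arrows below connect each system with every other:
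\[
\ABAd\ \xrightarrow{\quad\text{Sec.~\ref{sec:d2f}}\quad}\ \ABAf\ \xleftarrow{\quad\text{Sec.~\ref{sec:r2f}}\quad}\ \ABAr .
\]

\section{Assumption-Based Argumentation}\label{sec:aba}

We work in the setting of \cite{HPS}. Remark~\ref{rem:conv} lists the places where its wording requires an interpretation.

\begin{definition}[Framework]
A \emph{framework} $\ABF=(\cL,\cR,Ab,\overline{\phantom{A}},\Val,\le,v)$ consists of a countable language $\cL$, a set $\cR$ of rules $A_1,\dots,A_n\to B$ over $\cL$ (with $n\ge0$), a non-empty set $Ab\subseteq\cL$ of assumptions, a set $\overline A\subseteq\cL$ of contraries for each $A\in Ab$, a preorder $(\Val,\le)$ with strict part $<$, and a map $v:Ab\to\Val$. It is \emph{flat} if no rule concludes an assumption. In a framework \emph{without priorities} the last three components are dropped.
\end{definition}

\begin{definition}[Deduction, closure]
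Let $\cR^+=\cR\cup\{\,\to A: A\in Ab\}$. A \emph{deduction} of $B$ is a finite tree of sentences with root $B$ in which every node, leaves included, follows from its children by a rule of $\cR^+$. Its \emph{support} is the set of all assumptions occurring in it, whether as leaves or as inner nodes. We write $\Theta\vdash B$ if $B$ has a deduction with support exactly $\Theta$. A set $\Delta\subseteq Ab$ \emph{derives} $B$ if $\Theta\vdash B$ for some $\Theta\subseteq\Delta$.

For $\cS\subseteq\cR$, let $Cl_\cS(\Delta)$ be the least set of sentences that includes $\Delta$ and is closed under $\cS$. We call $\Delta\subseteq Ab$ \emph{$\cS$-closed} if $Cl_\cS(\Delta)\cap Ab=\Delta$.
\end{definition}

Put $\widehat B=\{B\}\cap Ab$. If the immediate subtrees of a deduction of $B$ have supports $\Theta_1,\dots,\Theta_n$, then the whole deduction has support
\begin{equation}\label{eq:supp}
\Theta=\widehat B\cup\Theta_1\cup\dots\cup\Theta_n .
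\end{equation}

\begin{definition}[Liftings]
For finite $V\subseteq\Val$, let $\min V$ be the set of $<$-minimal members of $V$, and let $\omin\,V=\{\alpha\in V:\beta\not<\alpha\text{ for some }\beta\in\min V\}$. For $V\neq\emptyset$ define
\begin{center}
\begin{tabular}{lcl}
$V<^{\min}_\exists\gamma$ & iff & $\alpha<\gamma$ for some $\alpha\in\min V$,\\[1mm]
$V<^{\min}_\forall\gamma$ & iff & $\alpha<\gamma$ for all $\alpha\in\min V$,\\[1mm]
$V<^{\omin}_\forall\gamma$ & iff & $\alpha<\gamma$ for all $\alpha\in\omin\,V$.
\end{tabular}
\end{center}
The empty set is below no value. We write $<$ also for the chosen lifting, and $\Theta<A$ for $v(\Theta)<v(A)$.
\end{definition}

Since $V$ is finite, $V<^{\min}_\exists\gamma$ holds iff some member of $V$ is below $\gamma$. Moreover,
\begin{equation}\label{eq:nest}
{<^{\omin}_\forall}\ \subseteq\ {<^{\min}_\forall}\ \subseteq\ {<^{\min}_\exists}.
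\end{equation}

\begin{definition}[Defeats]
Let $\Delta,\Gamma\subseteq Ab$ and $A\in Ab$.
\begin{itemize}
\item $\Delta$ \emph{attacks} (or \emph{$\mathtt f$-defeats}) $A$ if it derives a member of $\overline A$.
\item $\Delta$ \emph{$\mathtt d$-defeats} $A$ if $\Theta\vdash B$ for some $B\in\overline A$ and some $\Theta\subseteq\Delta$ with $\Theta\not<A$.
\item $A$ \emph{reverse-defeats} $\Gamma$ if $\Theta\vdash B$ for some $B\in\overline A$ and some $\Theta\subseteq\Gamma$ with $\Theta<A$.
\end{itemize}
To attack or $\mathtt d$-defeat $\Gamma$ is to do so to one of its members. Finally, $\Delta$ \emph{$\mathtt r$-defeats} $\Gamma$ if it $\mathtt d$-defeats $\Gamma$ or one of its members reverse-defeats $\Gamma$.
\end{definition}

\begin{definition}[Semantics]\label{def:sem}
Fix $\cS\subseteq\cR$ and $\mathtt x\in\{\mathtt f,\mathtt d,\mathtt r\}$, and read ``defeat'' as $\mathtt x$-defeat. A set $\Delta\subseteq Ab$ \emph{defends} $\Gamma$ if every $\cS$-closed set that defeats $\Gamma$ is defeated by an $\cS$-closed subset of $\Delta$. The set $\Delta$ is
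\begin{itemize}
\item \emph{conflict-free} if none of its $\cS$-closed subsets defeats it;
\item \emph{naive} if it is maximal among the $\cR$-closed conflict-free sets;
\item \emph{admissible} if it is $\cR$-closed, conflict-free and defends all its subsets;
\item \emph{complete} if it is admissible and includes every set it defends;
\item \emph{preferred} if it is maximal admissible, and \emph{grounded} if it is minimal complete;
\item \emph{stable} if it is $\cR$-closed, conflict-free and defeats $\{A\}$ for each $A\in Ab\setminus\Delta$.
\end{itemize}
A \emph{semantics} $\sem$ is any of these notions other than conflict-freeness. The sets it selects form $\mathtt x\text{-}\sem^<_\cS(\ABF)$, and we omit $<$ when $\mathtt x=\mathtt f$.
\end{definition}

\begin{remark}\label{rem:conv}
Closedness refers only to assumptions, as \cite[Ex.~3]{HPS} requires. The convention $\emptyset\not<A$ is required by \cite[Rem.~3, Thm.~5]{HPS}. Reverse defeat compares $A$ with the support of a deduction, as in \cite{CT}. The definition of naive sets in \cite{HPS} can also be read as ``$\cR$-closed, and maximal among all conflict-free sets''. Only Section~\ref{sec:r2f} depends on our choice between the two readings.
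\end{remark}

\section{Some considerations on $\ABAd$}\label{sec:cons}

\subsection{$\ABAd$ and Consistency}

Besides the translations, \cite{HPS} states a consistency theorem. We record its proof, which is the familiar step of contraposing on a weakest assumption (cf.\ \cite{Prakken,CT}). A framework is \emph{closed under contraposition} if, whenever $\Theta\vdash C$ with $C\in\overline A$ and $B\in\Theta$, we have $\{A\}\cup(\Theta\setminus\{B\})\vdash D$ for some $D\in\overline B$.

\begin{proposition}[Consistency]
Let $\ABF$ be closed under contraposition. For each of the three liftings, an $\cS$-closed set $\Delta$ that is conflict-free for $\mathtt d$-defeat does not attack itself.
\end{proposition}

\begin{proof}
Suppose $\Theta\vdash C$ with $C\in\overline A$ and $\Theta\cup\{A\}\subseteq\Delta$. Conflict-freeness gives $\Theta<A$. By \eqref{eq:nest}, some $B\in\Theta$ has $v(B)\in\min v(\Theta)$ and $v(B)<v(A)$. No member of $\Theta'=\{A\}\cup(\Theta\setminus\{B\})$ has a value below $v(B)$, so $\Theta'\not<B$ by \eqref{eq:nest}. By contraposition $\Delta$ $\mathtt d$-defeats $B$, a contradiction.
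\end{proof}

This covers every set selected by a semantics. The hypothesis of closedness, absent from \cite[Thm.~1]{HPS}, is needed. Take $Ab=\{p,q\}$, $\cS=\cR=\{p\to q;\ p\to t\}$, $\overline p=\{t\}$ and $\overline q=\emptyset$. Then $\{p\}$ attacks itself, yet it is conflict-free because its only closed subset is empty.

\subsection{On propagating minimal values}

The translation of \cite[Def.~10]{HPS} is intended for $<^{\omin}_\forall$. Its sentences have the form $B^\alpha$ for a single value $\alpha$, and its assumptions are the $A^{v(A)}$. A rule $A_1,\dots,A_n\to B$ is replaced by all rules
\[
A_1^{\alpha_1},\dots,A_n^{\alpha_n},\ \{A_i^{v(A_i)}:A_i\in Ab\}\ \to\ B^\alpha
\qquad\text{with }\alpha\text{ minimal among }\alpha_1,\dots,\alpha_n,
\]
where $\alpha$ is a new top value $\omega$ if $n=0$. The rules $A^\alpha\to A^{v(A)}$ are added for $A\in Ab$. The sentence $B^\alpha$ is a contrary of $A^{v(A)}$ iff $B\in\overline A$ and $\alpha\not<v(A)$.

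This translation can both create and lose defeats. In the examples, unlisted sets of contraries are empty. Note that in a framework without defeats, every semantics selects exactly the set of all assumptions.

\begin{example}[A defeat is created]\label{ex:one}
Take the framework of \cite[Ex.~6]{HPS}: $Ab=\{p,q,r\}$, $\cR=\{p\to q;\ p,q\to t\}$ and $\overline r=\{t\}$, where $q,r,p$ have the values $1<2<3$. Every deduction of $t$ has support $\{p,q\}$, which is below $r$. So there is no $\mathtt d$-defeat, and $Ab$ is selected. The translation, however, contains $p^3\to q^3$ and $p^3,q^3,q^1\to t^3$, and $t^3$ is a contrary of $r^2$. The image of $Ab$ is therefore not conflict-free.
\end{example}

One could repair this by including the values $v(A_i)$ in the minimum. The next failure survives that repair, and it also survives replacing $\min$ by $\omin$ in the rules.

\begin{example}[A defeat is lost]\label{ex:two}
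Let $Ab=\{a,b,c,d\}$ have the values $\alpha,\beta,\gamma,\delta$, where the only comparisons between distinct values are $\beta<\alpha$, $\beta<\delta$ and $\gamma<\delta$ (cf.\ \cite[Ex.~2]{HPS}). Let $\cR=\{a,b\to s;\ s,c\to t\}$ and $\overline d=\{t\}$. This framework is flat. We have $\{a,b,c\}\vdash t$ and $\alpha\in\omin\{\alpha,\beta,\gamma\}$, because $\gamma$ is minimal and $\gamma\not<\alpha$. Since $\alpha\not<\delta$, the set $Ab$ $\mathtt d$-defeats itself. In the translation, $s$ can only receive the label $\beta$, so $t$ can only receive $\beta$ or $\gamma$. Both are below $\delta$. Hence there is no attack, and the image of $Ab$ is selected.
\end{example}

Each example refutes \cite[Thm.~4]{HPS}, as printed, for every semantics and every $\cS$. The second shows the underlying problem: a value discarded in a subdeduction may be decisive for the whole deduction.

\section{Translating $\ABAd$ into $\ABAf$}\label{sec:d2f}

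\subsection{Arbitrary Frameworks and Liftings}

We therefore keep all values and consult the order only when defining contraries.

\begin{definition}[Translation $\tau$]\label{def:tau}
The framework $\tau(\ABF)$ has no priorities and the same assumptions $Ab$. Its language consists of $\cL$ and a fresh \emph{labelled} sentence $B^V$ for each $B\in\cL$ and each finite $V\subseteq v(Ab)$. Its set of rules $\tau(\cR)$ consists of $\cR$ and the \emph{labelled rules}
\begin{equation}\label{eq:rule}
\widehat B,\ A_1^{V_1},\dots,A_n^{V_n}\ \to\ B^{\,v(\widehat B)\cup V_1\cup\dots\cup V_n}
\end{equation}
for all rules $A_1,\dots,A_n\to B$ in $\cR^+$ and all labels $V_1,\dots,V_n$. The contraries of $A\in Ab$ are
\[
\widetilde A=\{B^V: B\in\overline A\text{ and }V\not<v(A)\}.
\]
\end{definition}

Thus \eqref{eq:rule} has the extra premise $B$ exactly when $B$ is an assumption. In particular, each $A\in Ab$ gives the rule $A\to A^{\{v(A)\}}$. The translation of a flat framework is flat. From now on, $\vdash$ always refers to the original framework.

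\begin{lemma}\label{lem:label}
A set $\Delta\subseteq Ab$ derives $B^V$ in $\tau(\ABF)$ iff $\Theta\vdash B$ for some $\Theta\subseteq\Delta$ with $v(\Theta)=V$.
\end{lemma}

\begin{proof}
Both directions are by induction on the given deduction, and the case $n=0$ is the base.

($\Rightarrow$) The deduction ends with a rule \eqref{eq:rule}. Its support lies in $\Delta$, so $\widehat B\subseteq\Delta$. By induction there are $\Theta_i\subseteq\Delta$ with $\Theta_i\vdash A_i$ and $v(\Theta_i)=V_i$. Applying $A_1,\dots,A_n\to B$ gives a deduction of $B$, whose support \eqref{eq:supp} lies in $\Delta$ and has the value set $V$.

($\Leftarrow$) Let the deduction end with $A_1,\dots,A_n\to B$, and decompose $\Theta$ as in \eqref{eq:supp}. Then $\widehat B\subseteq\Delta$, and by induction $\Delta$ derives each $A_i^{v(\Theta_i)}$. Rule \eqref{eq:rule} now yields $B^{v(\Theta)}$. This sentence is not an assumption, so the support stays within $\Delta$.
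\end{proof}

\begin{theorem}\label{thm:main}
Let $\ABF$ be any framework, $<$ any of the three liftings, $\sem$ any semantics and $\cS\subseteq\cR$. Let $\cS'\subseteq\tau(\cR)$ satisfy $\cS'\cap\cR=\cS$. Then for all $\Delta\subseteq Ab$,
\[
\Delta\in\mathtt d\text{-}\sem^<_\cS(\ABF)\quad\text{iff}\quad\Delta\in\mathtt f\text{-}\sem_{\cS'}(\tau(\ABF)).
\]
\end{theorem}

\begin{proof}
No labelled rule concludes a sentence of $\cL$, and no rule of $\cR$ has a labelled premise. Hence the $\cS'$-closed sets are the $\cS$-closed sets, and the $\tau(\cR)$-closed sets are the $\cR$-closed sets. By Lemma~\ref{lem:label}, $\Delta$ derives a member of $\widetilde A$ iff $\Theta\vdash B$ for some $B\in\overline A$ and some $\Theta\subseteq\Delta$ with $\Theta\not<A$. So attack in $\tau(\ABF)$ is the same relation as $\mathtt d$-defeat in $\ABF$. Definition~\ref{def:sem} refers only to $Ab$, the closed sets and the defeat relation, and these all coincide.
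\end{proof}

This completes the proof of the main theorem. To obtain the form of \cite[Thm.~4]{HPS}, put $\tau(\Delta)=\Delta$ and let $\tau(\cS)$ be $\cS$ together with all labelled rules. One may equally take $\cS'=\cS$. Note that $\Delta$ derives the same sentences of $\cL$ in both frameworks, so consequences are preserved as well.

\begin{example}[Cont'd]
In Example~\ref{ex:one} the only derivable labelled copy of $t$ is now $t^{\{1,3\}}$, which is not a contrary of $r$. In Example~\ref{ex:two} it is $t^{\{\alpha,\beta,\gamma\}}$, which is a contrary of $d$.
\end{example}

\begin{remark}[Total orders]
If $\le$ is a total order, then whether $V<\gamma$ depends only on the least member of $V$ (taken to be $\omega$ for $V=\emptyset$). The least member of a union is the least of the least members. So the proofs above remain valid when each label is replaced by its least member. If the framework is also flat, the rules of $\cR$ affect neither closedness nor attacks in $\tau(\ABF)$ and can be dropped. Each assumption $A$ can then be identified with $A^{v(A)}$, its only derivable labelled copy. Up to underivable sentences, the result is the translation of \cite[Def.~9]{HPS}. Thus the flat, totally ordered case \cite[Thm.~3]{HPS} holds with its original translation.
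\end{remark}

\subsection{A Translation of Polynomial Size}

The number of labels in Definition~\ref{def:tau} is exponential in the number of values. This can be avoided, because under each lifting a successful attack is certified by at most two values of its support. Write $<_0$, $<_1$, $<_2$ for $<^{\min}_\exists$, $<^{\min}_\forall$, $<^{\omin}_\forall$. Call a sequence of values $\gamma_0,\dots,\gamma_j$ a \emph{chain} if $\gamma_i\not<\gamma_{i-1}$ for $1\le i\le j$.

\begin{lemma}\label{lem:chain}
Let $V\subseteq\Val$ be finite and $k\in\{0,1,2\}$. Then $V\not<_k\gamma_0$ iff there is a chain $\gamma_0,\dots,\gamma_j$ with $j\le k$ such that $\gamma_1,\dots,\gamma_j\in V$ and no member of $V$ is below $\gamma_j$.
\end{lemma}

\begin{proof}
For $V=\emptyset$ both sides hold, with $j=0$. Let $V\ne\emptyset$. For $j=0$ the condition says that no member of $V$ is below $\gamma_0$. For $j=1$ it says that some $\gamma_1\in\min V$ is not below $\gamma_0$. For $j=2$ it says that some $\gamma_1\in\omin\,V$, with witness $\gamma_2\in\min V$, is not below $\gamma_0$. So a suitable chain with last index $j$ exists iff $V\not<_j\gamma_0$. By \eqref{eq:nest}, this holds for some $j\le k$ iff it holds for $j=k$.
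\end{proof}

\begin{definition}[Translation $\sigma$ for $<_k$]
Define $\sigma(\ABF)$ like $\tau(\ABF)$, with three changes.
\begin{itemize}
\item Labels are pairs $(\beta,W)$ with $\beta\in v(Ab)$, $W\subseteq v(Ab)$ and $|W|\le2$.
\item A rule $A_1,\dots,A_n\to B$ of $\cR^+$ gives the labelled rules
\[
\widehat B,\ A_1^{\beta,W_1},\dots,A_n^{\beta,W_n}\ \to\ B^{\beta,W},
\]
where no member of $v(\widehat B)$ is below $\beta$, and $W$ is the disjoint union of $W_1,\dots,W_n$ and some $W_0\subseteq v(\widehat B)$.
\item The contraries of $A$ are the sentences $B^{\gamma_j,\{\gamma_1,\dots,\gamma_j\}}$, where $B\in\overline A$ and $\gamma_0,\dots,\gamma_j$ is a chain in $v(Ab)$ with $\gamma_0=v(A)$ and $j\le k$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:poly}
Theorem~\ref{thm:main} holds with $\sigma$ in place of $\tau$. For finite frameworks, $\sigma$ is computable in polynomial time.
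\end{theorem}

\begin{proof}
We claim that $\Delta$ derives $B^{\beta,W}$ iff $\Theta\vdash B$ for some $\Theta\subseteq\Delta$ such that $W\subseteq v(\Theta)$ and no member of $v(\Theta)$ is below $\beta$. The inductions are those of Lemma~\ref{lem:label}. From left to right, we have $W_0\subseteq v(\widehat B)$ and inductively $W_i\subseteq v(\Theta_i)$, and none of the parts in \eqref{eq:supp} has a value below $\beta$. So their union $\Theta$ is as required. From right to left, assign each member of $W$ to one part of \eqref{eq:supp} in which it occurs as a value. This gives sets $W_0,\dots,W_n$. By induction $\Delta$ derives each $A_i^{\beta,W_i}$, and the corresponding labelled rule applies.

By the claim and Lemma~\ref{lem:chain}, attack in $\sigma(\ABF)$ is $\mathtt d$-defeat in $\ABF$. Closed sets are unchanged as before, so the semantics agree. Finally, let $m=|v(Ab)|$. There are at most $m(m+1)^2$ labels. A rule with $n$ premises has at most $m(1+m(n+1))^2$ labelled copies, which can be listed by choosing $\beta$ and at most two pairs of a value and a position in $\{0,\dots,n\}$.
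\end{proof}

\section{Translating $\ABAr$ into $\ABAf$}\label{sec:r2f}

A reverse defeat targets a set of assumptions. Following \cite[Sec.~6]{HPS}, we represent finite sets by conjunctions. One correction is needed: a conjunction must inherit the contraries of its conjuncts.

\begin{example}
Let $Ab=\{p,q\}$, $\cR=\{p\to t\}$, $\overline q=\{t\}$, $\overline p=\emptyset$ and $v(p)=v(q)$. Then $\{p\}$ is stable. In the frameworks of \cite[Defs.~12, 13]{HPS} the new assumption $p\wedge q$ has no derivable contrary, so $\{p\}$ is no longer stable.
\end{example}

\begin{definition}[Translation $\rho$]
For each finite $\Theta\subseteq Ab$ with $|\Theta|\ge2$, take a fresh sentence $\bigwedge\Theta$. Let $\cC$ consist of the rules $\Theta\to\bigwedge\Theta$ and $\bigwedge\Theta\to A$ for these $\Theta$ and all $A\in\Theta$. Put $\bigwedge\{A\}=A$ and
\[
\Delta^\wedge=\{\textstyle\bigwedge\Theta:\Theta\subseteq\Delta\text{ finite and non-empty}\}.
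\]
The framework $\rho(\ABF)$ extends the language of $\tau(\ABF)$ by the new sentences. Its rules are $\tau(\cR)\cup\cC$, its assumptions are $Ab^\wedge$, and it has no priorities. The contraries of $\bigwedge\Theta$, also for singletons $\Theta$, are the members of $\bigcup_{A\in\Theta}\widetilde A$ and the members of $Ab$ that reverse-defeat $\Theta$.
\end{definition}

Like the construction in \cite[Sec.~6]{HPS}, this one has exponential size and refers to deductions of the original framework.

\begin{theorem}\label{thm:rev}
Let $\ABF$, $<$, $\sem$, $\cS$ and $\cS'$ be as in Theorem~\ref{thm:main}, with naive sets as in Definition~\ref{def:sem}. Then $\Delta\mapsto\Delta^\wedge$ is a bijection from $\mathtt r\text{-}\sem^<_\cS(\ABF)$ onto $\mathtt f\text{-}\sem_{\cS'\cup\cC}(\rho(\ABF))$.
\end{theorem}

\begin{proof}
\emph{Closed sets.} Labelled rules again do not affect closedness. The $\cC$-closed subsets of $Ab^\wedge$ are exactly the sets $\Delta^\wedge$. Since the fresh conjunctions do not occur in $\cR$, for each $\cT\subseteq\cR$ we have
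\[
Cl_{\cT\cup\cC}(\Delta^\wedge)=Cl_\cT(\Delta)\cup(Cl_\cT(\Delta)\cap Ab)^\wedge .
\]
So, for $\cT=\cS$ and for $\cT=\cR$, the map $\Delta\mapsto\Delta^\wedge$ is a bijection between the respective closed sets, and it preserves and reflects inclusion.

\emph{Defeats.} The set $\Delta^\wedge$ derives $A\in Ab$ iff $A\in\Delta$. It derives $B^V$ iff $\Delta$ does so in $\tau(\ABF)$. Indeed, in a deduction of $B^V$ from $\Delta^\wedge$, every unlabelled premise of a labelled rule lies in $\Delta^\wedge\cap Ab=\Delta$ and can be made a leaf. Lemma~\ref{lem:label} therefore gives
\begin{equation}\label{eq:rev}
\Delta^\wedge\text{ attacks }\textstyle\bigwedge\Theta\quad\text{iff}\quad\Delta\ \mathtt r\text{-defeats }\Theta .
\end{equation}
A set is $\mathtt r$-defeated by $\Delta$ iff one of its finite non-empty subsets is. Hence $\Delta^\wedge$ attacks $\Gamma^\wedge$ iff $\Delta$ $\mathtt r$-defeats $\Gamma$.

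\emph{Semantics.} It follows that $\Delta^\wedge$ is conflict-free iff $\Delta$ is, that it defends itself iff $\Delta$ does, and that it defends $\{\bigwedge\Theta\}$ iff $\Delta$ defends $\Theta$. In both frameworks, defending a set entails defending its subsets. So naive, admissible and preferred sets correspond.

An admissible $\Delta$ is complete iff it includes every finite non-empty $\Theta$ that it defends. This says that $\Delta^\wedge$ contains every assumption whose singleton it defends, that is, $\Delta^\wedge$ is complete. So complete and grounded sets correspond.

Finally, $\Delta$ $\mathtt r$-defeats $\{A\}$ for all $A\in Ab\setminus\Delta$ iff it $\mathtt r$-defeats all finite $\Theta\not\subseteq\Delta$. By \eqref{eq:rev}, stable sets correspond.
\end{proof}

Giving all assumptions of $\rho(\ABF)$ the same value turns attacks into $\mathtt d$-defeats. This yields the translation from $\ABAr$ into $\ABAd$ that is the goal of \cite[Sec.~6]{HPS}.

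\section{Related Work}

The closest work is \cite{HPS}. The problem is theirs, and so are three of the devices used here: sentences labelled with priorities, assumptions as extra premises, and conjunctions as targets of reverse defeats. Our numbering and counterexamples refer to the arXiv version of that paper. We have not been able to consult its proceedings version or the later study \cite{HS}, and we make no claim about them.

\paragraph{On labels.}
Propagating sets of assumptions along rules by union is a standard technique, found in de Kleer's assumption-based truth maintenance \cite{dK} and in database provenance \cite{GKT}. Lemma~\ref{lem:label} applies it to values. For flat $\mathrm{ABA}^+$, whose lifting is $<^{\min}_\exists$, Lehtonen, Wallner and J\"arvisalo \cite{LWJ} decide defeats in polynomial time. They restrict deductions to assumptions that are not below the target, and they test whether a given assumption takes part in a deduction. The components $\beta$ and $W$ in Theorem~\ref{thm:poly} express these two ideas as rules, and Lemma~\ref{lem:chain} shows that together they handle the universal liftings.

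\paragraph{On abstract representations.}
The observation that non-flat ABA is determined by closure and attack on sets of assumptions underlies the bipolar frameworks of Berthold, Rapberger and Ulbricht \cite{BRU}. Dimopoulos et al.\ \cite{DDK} represent $\mathrm{ABA}^+$ by attacks between sets. Section~\ref{sec:r2f} takes the same view of reverse defeat, but its target is ABA itself.

\section{Conclusion}

The translation theorem of \cite{HPS} holds in full generality once its translation is corrected. The argument gives three further pieces of information.

\smallskip\noindent
(1) The proof of Theorem~\ref{thm:main} never inspects the lifting. It applies to any relation between finite sets of values and values, and in particular to the two liftings left open in \cite{HPS}.

\smallskip\noindent
(2) For finite frameworks and the three liftings, reasoning in $\ABAd$ reduces in polynomial time to reasoning in $\ABAf$, with the same assumptions and the same extensions.

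\smallskip\noindent
(3) The same labels serve for reverse defeats, at the cost of one assumption for each finite non-empty set of assumptions. We have not tried to minimize that cost.

\begin{thebibliography}{99}

\bibitem{BRU} M.~Berthold, A.~Rapberger and M.~Ulbricht. Capturing non-flat assumption-based argumentation with bipolar SETAFs. In \emph{Proc.\ KR}, 2024.

\bibitem{BDKT} A.~Bondarenko, P.~M.~Dung, R.~A.~Kowalski and F.~Toni. An abstract, argumentation-theoretic approach to default reasoning. \emph{Artificial Intelligence}, 93:63--101, 1997.

\bibitem{CT} K.~\v{C}yras and F.~Toni. ABA$^+$: Assumption-based argumentation with preferences. arXiv:1610.03024, 2016. Short version in \emph{Proc.\ KR}, 2016.

\bibitem{dK} J.~de~Kleer. An assumption-based TMS. \emph{Artificial Intelligence}, 28:127--162, 1986.

\bibitem{DDK} Y.~Dimopoulos, W.~Dvo\v{r}\'ak, M.~K\"onig, A.~Rapberger, M.~Ulbricht and S.~Woltran. Redefining ABA$^+$ semantics via abstract set-to-set attacks. In \emph{Proc.\ AAAI}, pages 10493--10500, 2024.

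\bibitem{GKT} T.~J.~Green, G.~Karvounarakis and V.~Tannen. Provenance semirings. In \emph{Proc.\ PODS}, pages 31--40, 2007.

\bibitem{HPS} J.~Heyninck, P.~Pardo and C.~Stra{\ss}er. Assumption-based approaches to reasoning with priorities. arXiv:1709.07255, 2017.

\bibitem{HS} J.~Heyninck and C.~Stra{\ss}er. A comparative study of assumption-based approaches to reasoning with priorities. \emph{Journal of Applied Logics}, 8(3), 2021.

\bibitem{LWJ} T.~Lehtonen, J.~P.~Wallner and M.~J\"arvisalo. Declarative algorithms and complexity results for assumption-based argumentation. \emph{Journal of Artificial Intelligence Research}, 71:265--318, 2021.

\bibitem{Prakken} H.~Prakken. An abstract framework for argumentation with structured arguments. \emph{Argument and Computation}, 1(2):93--124, 2010.

\end{thebibliography}

\end{document}
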